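# Indirect Rate Distortion Functions with Stable Non-Linear Distortion Criteria: An Exact Condition for Single-Letterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote coding of memoryless sources when the block distortion is a general non-linear function $F$ of the per-letter distortions. We assume that the per-letter distortions take finitely many values, and that $F$ is bounded and stable: changing a small fraction of the letters changes $F$ little. We call $F$ single-letterizable if every code is asymptotically matched by a memoryless, possibly time-varying, test channel in rate, in $F$, and in any family of separable side constraints. Our main result is that this holds if and only if no exponentially large set of distortion patterns violates Jensen's inequality under random splicing. For such $F$ we obtain the indirect rate distortion function (iRDF) under average and excess distortion, on general alphabets and with an exponential strong converse. We then show that $F$ and $1-F$ are both single-letterizable exactly when $F$ satisfies an approximate form of Kolmogorov's decomposability axiom. Equivalently, $F$ is uniformly close to an equicontinuous function of subexponentially many separable distortions. For bounded-degree polynomial criteria with binary errors and bounded partial derivatives, we give an explicit condition that remains necessary without side constraints. Three examples illustrate the results.

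## I. Introduction

Rate distortion theory [1] measures the quality of a reconstruction $\hat x^n$ of a source block $x^n$ by the separable distortion

$$d^n(x^n,\hat x^n)=\frac1n\sum_{i=1}^n d(x_i,\hat x_i). \tag{1}$$

For memoryless sources, (1) allows a search over all codes to be replaced by a search over test channels that act on each letter separately. The same is true in the indirect, or remote, problem, where the encoder sees only a noisy observation of the source [2]–[5].

Many penalties are not of the form (1). Shkel and Verdú [6] therefore introduced the $f$-separable distortions

$$d^n_f(x^n,\hat x^n)=f^{-1}\Big(\frac1n\sum_{i=1}^n f\big(d(x_i,\hat x_i)\big)\Big), \tag{2}$$

and Stavrou, Shkel and Kountouris [7] found the corresponding iRDF. Criterion (2) still depends on a single average. It cannot express where errors occur or how they interact.

Beyond (2), memoryless test channels can fail. Group the letters of a noiselessly observed uniform binary source into pairs, and let the distortion be the fraction of pairs in which both letters are wrong. Three of the four error patterns of a pair are free, so distortion zero is achievable at rate $\log2-\frac12\log3$. A memoryless test channel must reproduce one letter of each pair, at rate $\frac12\log 2$. This raises the question of which non-linear criteria admit single-letterization.

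We answer it for bounded, stable functions $F$ of finitely valued per-letter distortions, with no symmetry, monotonicity or smoothness assumption. The results are:

1. a necessary and sufficient condition for the single-letter converse to hold for all memoryless sources and all separable side constraints (Theorem 1), and the resulting coding theorem (Corollary 1);
2. a high-dimensional counterpart of the Kolmogorov–Nagumo theorem, which describes the criteria for which both $F$ and $1-F$ have this property (Theorem 2); for binary errors, these are exactly the criteria uniformly close to functions of low gradient complexity (Corollary 2);
3. an explicit condition for bounded-degree polynomials of binary errors with bounded partial derivatives (Theorem 3);
4. examples giving a closed form, a sharp transition, and a single-letterizable criterion of high complexity (Section V).

The necessity part of Theorem 1 uses families of side constraints that may be exponentially large. Necessity without side constraints is proved only for the polynomial criteria of Theorem 3.

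## II. Problem Formulation

The source is a sequence of pairs $(\mathbf x_i,\mathbf z_i)$, $1\le i\le n$. A code of size $M$ consists of an encoder $f^E:\mathcal Z^n\to\{1,\dots,M\}$ and a decoder $g^D:\{1,\dots,M\}\to\widehat{\mathcal X}^n$. Its output is $\hat{\mathbf x}^n=g^D(f^E(\mathbf z^n))$.

The per-letter distortions $\mathbf v_i=d_i(\mathbf x_i,\hat{\mathbf x}_i)$ form the *pattern* $\mathbf v\in\mathcal V^n$. A *criterion* is a sequence of functions $F_n:\mathcal V^n\to[0,1]$, and the block distortion is $F_n(\mathbf v)$. We usually omit the subscript $n$. Logarithms are natural, $d_H$ is the normalized Hamming distance, $\mathrm{KL}$ is relative entropy, and $\mathrm{TV}$ is total variation distance.

**Assumptions.** The following hold throughout.

- **(A1)** The pairs $(\mathbf x_i,\mathbf z_i)$ are independent, not necessarily identically distributed. The alphabets $\mathcal X,\mathcal Z,\widehat{\mathcal X}$ are standard Borel.
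- **(A2)** The maps $d_i$ are measurable, with values in a fixed finite set $\mathcal V$, $|\mathcal V|\ge2$.
- **(A3)** The criterion is *stable*: $|F_n(u)-F_n(v)|\le\omega_0(d_H(u,v))$, where $\omega_0$ does not depend on $n$ and $\omega_0(t)\to0$ as $t\to0$.

We may take $\omega_0$ continuous, concave and nondecreasing on $[0,\infty)$. A *system* is a choice of alphabets, source and maps $d_i$ satisfying (A1) and (A2). For finite alphabets, the choice $\mathcal V=\mathcal X\times\widehat{\mathcal X}$ covers every bounded stable $n$-letter distortion.

**Definition 1** (iRDF). Fix a system for each $n$. The iRDF $\mathcal I_F(D)$ is the infimum of the rates $R$ for which some sequence of codes has $\limsup\frac1n\log M_n\le R$ and $\limsup\mathbf EF(\mathbf v)\le D$. The excess-distortion iRDF $\widehat{\mathcal I}_F(D)$ requires instead, for each $\gamma>0$, a sequence of codes of such rate with $\mathbf P[F(\mathbf v)>D+\gamma]\to0$.

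**Definition 2** (Side constraints). A side constraint is a condition $L\le0$, where $L=\frac1n\sum_ia_i(\mathbf x_i,\mathbf z_i,\hat{\mathbf x}_i)$ with $a_i$ measurable and $|a_i|\le1$. For a finite family $\mathcal L$ of these, $\widehat{\mathcal I}_n(D,\epsilon;\mathcal L)$ is the least value of $\frac1n\log M$ among codes with

$$\mathbf P\big[F(\mathbf v)\le D\text{ and }L\le0\text{ for all }L\in\mathcal L\big]\ge1-\epsilon. \tag{3}$$

**Definition 3** (Memoryless value). For $\gamma>0$, let

$$\mathcal S_n^\gamma(D;\mathcal L)=\inf\Big\{\frac1n\sum_{i=1}^nI(\mathbf z_i;\hat{\mathbf x}_i):\ \mathbf EF(\mathbf v)\le D+\gamma,\ \ \mathbf EL\le\gamma\ \ \forall L\in\mathcal L\Big\}, \tag{4}$$

where the infimum is over memoryless test channels $\prod_iq_i(d\hat x_i|z_i)$. We call the objective in (4) the rate of the test channel. Infima over empty sets are $+\infty$, and an empty $\mathcal L$ is omitted.

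**Definition 4** (Single-letterizable criterion). $F$ is single-letterizable if, for every $\gamma>0$ and all sufficiently large $n$,

$$\mathcal S_n^\gamma(D;\mathcal L)\le\widehat{\mathcal I}_n(D,\tfrac12;\mathcal L)+\gamma \tag{5}$$

holds for every system, every $D$ and every finite $\mathcal L$.

**Remark 1** (On Definition 4). Inequality (5) is the conclusion of Shannon's converse: one memoryless test channel inherits the rate of a code and all of its separable guarantees. We ask that it inherit the guarantee on $F$ too. The $q_i$ must be allowed to depend on $i$, as is already necessary for weighted separable distortions.

A *profile* is a list $m=(m_1,\dots,m_n)$ of laws on $\mathcal V$, and $\mu_m$ is their product. We identify a pattern with its list of point masses, and extend $F$ to profiles by

$$F(m)=\mathbf E_{\mu_m}F.$$

For patterns $v^1,\dots,v^k$ with average $\bar v=\frac1k\sum_jv^j$, the measure $\mu_{\bar v}$ is the law of their *random splice*. In a splice, each position is copied from an independently and uniformly chosen $v^j$.

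**Definition 5** (Fooling sets). A subset of $\mathcal V^n$ is $(k,\epsilon)$-fooling if every $k$ distinct members satisfy

$$F\Big(\frac1k\sum_{j=1}^kv^j\Big)>\frac1k\sum_{j=1}^kF(v^j)+\epsilon. \tag{6}$$

The largest size of such a set is $N_n(k,\epsilon)$.

## III. Prior Work

### A. $f$-separable criteria

Kolmogorov [8] and Nagumo [9] characterized the means in (2) by continuity, strict monotonicity, symmetry, idempotence and *decomposability*. The last axiom says that any group of arguments may be replaced by its own mean. This motivated the definition in [6]. For i.i.d. sources on finite alphabets, [7] proves that both iRDFs equal the classical rate distortion function of $\mathbf z$ at level $f(D)$, under the amended distortion $\tilde d(z,\hat x)=\mathbf E[f(d(\mathbf x,\hat x))\mid\mathbf z=z]$.

### B. General criteria

Information-spectrum methods give formulas for very general criteria, but these optimize over all $n$-letter channels [10]. Single-letter bounds for distortions with memory are studied in [11].

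### C. Mean-field approximations

The closest mathematical work asks when the Gibbs variational principle can be restricted to product measures. Chatterjee and Dembo [12], Eldan [13], Austin [14] and Augeri [15] prove that this is possible when the gradients of the potential form a set of low complexity. Cook and Dembo [16] use coverings by convex sets. Frobenius-norm conditions appear in [17] for quadratic potentials and in [18] for log-concave measures. These are sufficient conditions. We know of no earlier characterization like Theorem 1 or Theorem 2.

Several ideas below are borrowed. Lemma 1 is a Hubbard–Stratonovich saddle-point computation; related decompositions into weakly correlated or subgaussian pieces appear in [19], [20]. Lemma 2 uses the change-of-measure method of [21], [22], and Lemma 3 uses rejection sampling as in [23]. Condition (c) of Theorem 1 is modelled on Morrey's quasiconvexity [24], and Definition 5 on fooling sets in communication complexity [25].

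## IV. Single-Letter Characterization of the Operational Rates for Memoryless Sources

On $\mathbb R^{n\times\mathcal V}$ we use the inner product $\langle a,b\rangle=\frac1n\sum_{i,s}a_i(s)b_i(s)$ and its norm $\|\cdot\|$. Profiles satisfy $\langle m,m'\rangle\in[0,1]$ and $\|m-m'\|^2\le2$. Put $\omega(t)=\omega_0(\sqrt{|\mathcal V|}\,t)$. Coupling coordinatewise and using concavity gives

$$|F(m)-F(m')|\le\omega_0\Big(\frac1n\sum_i\mathrm{TV}(m_i,m_i')\Big)\le\omega(\|m-m'\|). \tag{7}$$

For each $\epsilon>0$ there is $c>0$ such that, for all $n$ and $m$,

$$\mu_m\big[\,|F-F(m)|>\epsilon\,\big]\le2e^{-cn}. \tag{8}$$

To see this, apply McDiarmid's inequality to $v\mapsto\min_u\{F(u)+\Lambda d_H(u,v)\}$. This function is $\Lambda$-Lipschitz and within $\omega_0(1/\Lambda)$ of $F$.

A law $\nu$ on $\mathcal V^n$ with mean profile $m$ is *$K$-subgaussian* if

$$\mathbf E_\nu e^{n\langle a,\mathbf v-m\rangle}\le e^{Kn\|a\|^2/4}\quad\text{for all }a.$$

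Product laws are 1-subgaussian by Hoeffding's lemma. For $K$-subgaussian $\nu$, Chernoff's bound and the Donsker–Varadhan inequality give

$$\nu\big[\langle a,\mathbf v-m\rangle>\delta\big]\le e^{-n\delta^2/(K\|a\|^2)}, \tag{9}$$

$$n\|m'-m\|^2\le K\,\mathrm{KL}(\nu'\|\nu)\quad\text{for every law }\nu'\text{ with mean }m'. \tag{10}$$

Define the *Jensen defect*

$$J_n(K)=\sup\big\{F(m)-\mathbf E_\nu F:\ \nu\text{ is }K\text{-subgaussian with mean }m\big\}\ge0 .$$

### A. Bounds for every stable criterion

The first lemma makes any random pattern subgaussian by a mild change of measure.

**Lemma 1** (Subgaussian tilt). *Let $\mathbf v$ be a random pattern on a probability space with measure $P$, and let $K>0$. There is a probability measure $\tilde P$ with $d\tilde P/dP\le e^{2n/K}$ under which $\mathbf v$ is $K$-subgaussian.*

*Proof.* The function

$$\psi(b)=\log\mathbf E e^{2n\langle b,\mathbf v\rangle/K}-n\|b\|^2/K$$

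is smooth and tends to $-\infty$ as $\|b\|\to\infty$. Let $m$ maximize it, and let $d\tilde P/dP$ be proportional to $e^{2n\langle m,\mathbf v\rangle/K}$. The first-order condition is $\tilde{\mathbf E}\mathbf v=m$. So $m$ is a profile and $\langle m,\mathbf v\rangle\in[0,1]$, which bounds the density. The inequality $\psi(m+Ka/2)\le\psi(m)$ rearranges to $\log\tilde{\mathbf E}e^{n\langle a,\mathbf v-m\rangle}\le Kn\|a\|^2/4$. ∎

**Lemma 2** (Converse). *Suppose that, for a code of size $M$, the event in (3) has probability at least $e^{-cn}$. Let $K>0$ and $\eta=c+2/K$. Then some memoryless test channel has rate at most $\frac1n\log M+\eta$ and satisfies*

$$\mathbf EF(\mathbf v)\le D+J_n(K)+\omega_0(\sqrt{2\eta}),\qquad \mathbf EL\le2\sqrt{2\eta}\quad\forall L\in\mathcal L .$$

*Proof.* Let $P$ be the law of $(\mathbf x^n,\mathbf z^n,\hat{\mathbf x}^n)$. Condition on the event in (3) and apply Lemma 1. The resulting $\tilde P$ is carried by that event and has $\mathrm{KL}(\tilde P\|P)\le\eta n$. Under $\tilde P$ the pattern is $K$-subgaussian, so its mean $m$ satisfies

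$$F(m)\le D+J_n(K). \tag{11}$$

Under $\tilde P$, let $\tilde P_i$ be the law of $(\mathbf x_i,\mathbf z_i,\hat{\mathbf x}_i)$, let $\tilde q_i$ be the conditional law of $\hat{\mathbf x}_i$ given $\mathbf z_i$, and let $Q_i$ be the law of $\hat{\mathbf x}_i$. Relative entropy is convex, and it is superadditive when the reference is a product. Therefore

$$\sum_i\tilde I(\mathbf z_i;\hat{\mathbf x}_i)\le\tilde{\mathbf E}\,\mathrm{KL}(\tilde P_{\mathbf z^n|\hat{\mathbf x}^n}\|P_{\mathbf z^n})=\tilde I(\mathbf z^n;\hat{\mathbf x}^n)+\mathrm{KL}(\tilde P_{\mathbf z^n}\|P_{\mathbf z^n})\le\log M+\eta n .$$

Under $P$, the law of $\mathbf x^n$ given $(\mathbf z^n,\hat{\mathbf x}^n)$ is $\prod_iP_{\mathbf x_i|\mathbf z_i}$. The same two properties and the chain rule give

$$\sum_i\mathrm{KL}(\tilde P_i\|P_{\mathbf x_i\mathbf z_i}\tilde q_i)\le\mathrm{KL}(\tilde P_{\mathbf z^n}\|P_{\mathbf z^n})+\tilde{\mathbf E}\,\mathrm{KL}\Big(\tilde P_{\mathbf x^n|\mathbf z^n\hat{\mathbf x}^n}\Big\|\prod_iP_{\mathbf x_i|\mathbf z_i}\Big)\le\eta n .$$

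By Pinsker's inequality, the numbers $t_i=\mathrm{TV}(\tilde P_i,P_{\mathbf x_i\mathbf z_i}\tilde q_i)$ have average at most $\sqrt{\eta/2}$.

To return to the true source without increasing the rate, set

$$w_i=\min\{1,d\tilde P_{\mathbf z_i}/dP_{\mathbf z_i}\},\qquad q_i(\cdot|z)=w_i(z)\tilde q_i(\cdot|z)+(1-w_i(z))Q_i .$$

By convexity, the mutual information of $q_i$ under the true source is at most

$$\int w_i(z)\,\mathrm{KL}(\tilde q_i(\cdot|z)\|Q_i)\,dP_{\mathbf z_i}(z)\le\tilde I(\mathbf z_i;\hat{\mathbf x}_i).$$

Also $\int(1-w_i)\,dP_{\mathbf z_i}\le t_i$, so $\mathrm{TV}(\tilde P_i,P_{\mathbf x_i\mathbf z_i}q_i)\le2t_i$. The bound on $\mathbf EF$ follows from (7) and (11). The bound on $\mathbf EL$ follows from $\tilde{\mathbf E}L\le0$. ∎

**Lemma 3** (Achievability). *Given $\gamma>0$ and $R_0<\infty$, there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $|\mathcal L|\le e^{cn}$, and take any system and any memoryless test channel of rate $R\le R_0$. Then there is a code with $\frac1n\log M\le R+\gamma$ for which, with probability at least $1-\gamma$, $F(\mathbf v)$ and all $L\in\mathcal L$ are within $\gamma$ of their means under the test channel.*

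*Proof.* We first truncate the information densities. Let $\rho_i(z,\cdot)$ be the density of $q_i(\cdot|z)$ with respect to its output law $Q_i$. For $T\ge1$, put

$$s_i(z)=q_i(\rho_i>e^T\mid z),\qquad\rho_i'=\rho_i1\{\rho_i\le e^T\}+s_i .$$

Then $\rho'_i$ is the density of a channel $q'_i$. Since $\mathbf E[\log\rho_i]^+\le I(\mathbf z_i;\hat{\mathbf x}_i)+1$, we have $\frac1n\sum_i\mathbf Es_i\le(R_0+1)/T$. Fix $T$ so large that passing to $q'$ changes $\mathbf EF$ and each $\mathbf EL$ by at most $\gamma/2$.

Let $\varphi(t)=t\log t$. Convexity gives $\varphi(\rho_i')\le\varphi(\rho_i'-s_i)+s_i(1+\log\rho_i')$, and Jensen's inequality gives $\int\log\rho_i'\,dQ_i\le0$. Hence

$$\int\varphi(\rho_i')\,dQ_i\le\int\varphi(\rho_i)\,dQ_i-Ts_i+s_i\le\int\varphi(\rho_i)\,dQ_i .$$

Under $q'$, the variables $\log\rho_i'$ are thus independent, their means sum to at most $nR$, and their second moments are at most $(T+1)^2+1$. Put $\varrho=\prod_i\rho_i'$, $B=e^{n(R+\gamma/2)}$ and $\alpha(z^n)=q'(\varrho\le B\mid z^n)$. Chebyshev's inequality gives $\mathbf E\alpha\to1$, uniformly over systems.

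Draw $M=\lfloor e^{n(R+\gamma)}\rfloor$ independent codewords from $\prod_iQ_i$. The encoder accepts each with probability $\varrho1\{\varrho\le B\}/B$ and sends the first one accepted. Given $z^n$, none is accepted with probability at most $e^{-\alpha M/B}$. Otherwise the output has law $q'(\cdot|z^n)$ conditioned on $\varrho\le B$.

The joint law is therefore within $o(1)$ in total variation of the one generated by $q'$. For the latter, use (8) for $F$, and Hoeffding's inequality with a union bound for $\mathcal L$. Finally, fix a good realization of the codebook and of the encoder's randomness. ∎

### B. The characterization

Memoryless test channels are thus always achievable. Our main theorem determines when the matching converse holds.

**Theorem 1** (Single-letterizable criteria). *Under (A1)–(A3), the following are equivalent.*

*(a) $F$ is single-letterizable.*

*(b) For every $\epsilon>0$ and every sufficiently large fixed $k$, $\ \log N_n(k,\epsilon)=o(n)$.*

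*(c) For every fixed $K$, $\ J_n(K)\to0$.*

*In this case, for each $\gamma>0$ there is $c>0$ such that (5) holds for all large $n$ with $1-e^{-cn}$ in place of $\frac12$.*

*Proof.* **(c) ⇒ (a).** In Lemma 2, choose $c$ small, then $K$ large, then $n$ large. This also proves the last assertion.

**(c) ⇒ (b).** Take any $k$ with $\omega(k^{-1/2})\le\epsilon/2$. Suppose that for infinitely many $n$ there is a $(k,\epsilon)$-fooling set of size at least $e^{cn}$. Apply Lemma 1 to its uniform law with $K=4/c$. We obtain a $K$-subgaussian law $\nu$ on the set, with mean $m$ and with all atoms at most $e^{-cn/2}$.

Then $k$ independent samples from $\nu$ are distinct with probability $1-o(1)$, and their average satisfies $\mathbf E\|\bar{\mathbf v}-m\|^2\le1/k$. By (7) and (6),

$$F(m)\ge\mathbf EF(\bar{\mathbf v})-\epsilon/2\ge\mathbf E_\nu F+\epsilon/2-o(1).$$

This contradicts (c).

For the remaining two implications, suppose that (c) fails. Then there are $K,\epsilon>0$ and, for infinitely many $n$, a $K$-subgaussian law $\nu$ with mean $m$ such that

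$$F(m)-\mathbf E_\nu F>4\epsilon. \tag{12}$$

The set $A=\{v:F(v)\le F(m)-3\epsilon\}$ has $\nu(A)>\epsilon$. Fix $\theta>0$ with $\omega(\theta)\le\epsilon$, put $\delta=\theta^2/2$, and let $k\ge4/\theta^2$. For any patterns $v^1,\dots,v^k$,

$$\langle v^j-m,v^l-m\rangle\le\delta\ \ \forall j\ne l\quad\Longrightarrow\quad F(\bar v)\ge F(m)-\epsilon, \tag{13}$$

because then $\|\bar v-m\|^2\le2/k+\delta\le\theta^2$.

**(b) ⇒ (c).** Choose $v^1,v^2,\ldots\in A$ successively, with $\langle v^j-m,v^l-m\rangle\le\delta$ for $l<j$. By (9), each chosen pattern excludes a set of $\nu$-measure at most $e^{-n\delta^2/(2K)}$. So at least $\epsilon e^{n\delta^2/(2K)}$ choices can be made.

The chosen patterns are distinct, since $\|v-m\|^2>\theta^2$ on $A$. By (13), they form a $(k,\epsilon)$-fooling set for every $k\ge4/\theta^2$. Thus (b) fails.

**(a) ⇒ (c).** Assume (a). We show that the entropy of $\nu$ can then be increased beyond $n\log|\mathcal V|$. Write $h(p)=\frac1n\sum_iH(p_i)$.

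*Step 1: sets of patterns.* We claim that there is $\gamma_n\to0$ such that every nonempty $B\subseteq\mathcal V^n$ admits a profile

$$p\in\operatorname{conv}B,\qquad F(p)\le\max_BF+\gamma_n,\qquad h(p)\ge\tfrac1n\log|B|-\gamma_n. \tag{14}$$

Identify $\mathcal V$ with a cyclic group. Let $\mathbf x_i=\mathbf z_i$ be uniform on it, and let $d_i(x,\hat x)=x-\hat x$. Random coding gives a code of size $\lceil|\mathcal V|^n/|B|\rceil$ with $\mathbf P[\mathbf v\in B]\ge1-e^{-1}$. Take $D=\max_BF$ and the side constraints

$$\langle a,\mathbf v\rangle-\max_{u\in B}\langle a,u\rangle\le0,$$

where $a$ ranges over a finite sup-norm $\gamma$-net of $[0,1]^{n\times\mathcal V}$.

Let $p^0$ be the mean pattern of a test channel supplied by (5). Since $I(\mathbf z_i;\hat{\mathbf x}_i)\ge\log|\mathcal V|-H(p_i^0)$, for large $n$ we have

$$h(p^0)\ge\tfrac1n\log|B|-2\gamma,\qquad F(p^0)\le D+\gamma .$$

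Moreover, $\langle a,p^0\rangle-\max_{u\in B}\langle a,u\rangle\le3\gamma$ for all $a\in[0,1]^{n\times\mathcal V}$. Let $p$ be the projection of $p^0$ onto $\operatorname{conv}B$. Taking $a=(\mathbf 1+p^0-p)/2$ gives $\|p^0-p\|^2\le6\gamma$. Both $F$ and $h$ have moduli of continuity in $\|\cdot\|$ that do not depend on $n$. Letting $\gamma\to0$ slowly proves (14).

*Step 2: laws of patterns.* We claim that there is $\gamma_n'\to0$ with the following property. For every law $\pi$ of $\mathbf v$, there is a jointly distributed, finitely valued variable $U$ such that $p_U=\mathbf E[\mathbf v|U]$ satisfies

$$\mathbf EF(p_U)\le\mathbf E_\pi F+\gamma_n',\qquad\mathbf Eh(p_U)\ge\tfrac1nH(\pi)-\gamma_n'. \tag{15}$$

Conditioning on $\lceil nF(\mathbf v)\rceil$ costs at most $\log(n+1)$ in entropy. We may therefore assume that $F$ varies by at most $1/n$ on the support of $\pi$.

We remove mass from $\pi$ in stages. At stage $j$, let $B_j$ be the support of the remaining measure. Write the profile given by (14) as the mean of a law $\lambda_j$ on $B_j$. Subtract $t_j\lambda_j$, with $t_j$ as large as nonnegativity allows. The support shrinks strictly at each stage, so the process ends with $\pi=\sum_jt_j\lambda_j$. Let $U$ be the index in this mixture. The first inequality in (15) follows.

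For the second, rank the patterns by decreasing $\pi$-probability. Let $N(s)$ be the least size of a set of $\pi$-measure at least $s$. If mass $s_j$ remains before stage $j$, then $|B_j|\ge N(s_j)$. Hence

$$\sum_jt_j\log|B_j|\ge\int_0^1\log N(s)\,ds=\mathbf E_\pi\log\operatorname{rank}(\mathbf v)\ge H(\pi)-\log(1+n\log|\mathcal V|).$$

The last step is Gibbs' inequality against the law proportional to $1/\operatorname{rank}$. Together with (14), this proves (15).

*Step 3: iteration.* Fix $T$, independent of $n$, with

$$\theta^2\sum_{t=1}^T\frac1{K+t}>\log|\mathcal V|+1. \tag{16}$$

Let $\nu_0=\nu$. Given $\nu_{t-1}$, take $U$ from Step 2 and put $\nu_t=\mathbf E\,\mu_{p_U}$. Every $\nu_t$ has mean $m$. Since product laws are 1-subgaussian, Jensen's inequality gives

$$\mathbf E_{\nu_t}e^{n\langle a,\mathbf v-m\rangle}\le e^{n\|a\|^2/4}\,\mathbf Ee^{n\langle a,p_U-m\rangle}\le e^{n\|a\|^2/4}\,\mathbf E_{\nu_{t-1}}e^{n\langle a,\mathbf v-m\rangle}.$$

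Thus $\nu_t$ is $(K+t)$-subgaussian.

For $t\le T$ and large $n$, (12) and (15) give $\mathbf EF(p_U)=\mathbf E_{\nu_t}F<F(m)-3\epsilon$. By (7) and the concavity of $\omega$, it follows that $\mathbf E\|p_U-m\|^2\ge\theta^2$. Now (15) and (10) yield

$$\frac{H(\nu_t)}n=\mathbf Eh(p_U)+\frac1n\mathbf E\,\mathrm{KL}(\mu_{p_U}\|\nu_t)\ge\frac{H(\nu_{t-1})}n-\gamma_n'+\frac{\theta^2}{K+t}.$$

By (16), $H(\nu_T)>n\log|\mathcal V|$ for large $n$, which is impossible. ∎

**Corollary 1** (iRDF under average and excess distortion). *If $F$ satisfies Theorem 1(b), then for every sequence of systems and every $D\ge0$,*

$$\mathcal I_F(D)=\widehat{\mathcal I}_F(D)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\mathcal S_n^\gamma(D). \tag{17}$$

*Proof.* Suppose rate $R$ is achievable in either sense. For each $\gamma>0$ there are then codes of that rate with $\liminf\mathbf P[F\le D+\gamma]>0$; for average distortion this is Markov's inequality. The last assertion of Theorem 1 gives $\limsup_n\mathcal S_n^{2\gamma}(D)\le R+\gamma$. The reverse inequalities follow from Lemma 3 by letting $\gamma\to0$ slowly with $n$. ∎

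**Remark 2** (Amended distortions). With the other channels fixed, $\mathbf EF(\mathbf v)=\mathbf E\tilde d_i(\mathbf z_i,\hat{\mathbf x}_i)$, where

$$\tilde d_i(z,\hat x)=\mathbf E\big[F(\mathbf v_1,\dots,d_i(\mathbf x_i,\hat x),\dots,\mathbf v_n)\mid\mathbf z_i=z\big].$$

So, without side constraints, each component of a minimizer in (4) solves a classical direct rate distortion problem. This is the form that the reduction of [2], [7] takes for general criteria.

### C. Decomposable criteria

We now keep only Kolmogorov's decomposability axiom, and weaken it. A group of letters may be summarized by $o(n)$ bits, and a small error is allowed.

**Definition 6** (Weak decomposability). $F$ is weakly decomposable if there are $\epsilon_n\to0$ and sets $\Sigma_n$ of size $e^{o(n)}$ with the following property. For every $S\subseteq\{1,\dots,n\}$ there is a map $\sigma_S:\mathcal V^S\to\Sigma_n$ such that $|F(u)-F(v)|\le\epsilon_n$ whenever $u,v$ agree off $S$ and $\sigma_S(u_S)=\sigma_S(v_S)$.

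**Theorem 2** (Representation). *Under (A1)–(A3), the following are equivalent.*

*(i) $F$ is weakly decomposable.*

*(ii) Both $F$ and $1-F$ are single-letterizable.*

*(iii) There are maps $\phi_{n,i}:\mathcal V\to[0,1]^{\ell_n}$ with $\log\ell_n=o(n)$, and functions $\Phi_n$ with a common modulus of continuity in the sup norm, such that*

$$\max_v\Big|F_n(v)-\Phi_n\Big(\frac1n\sum_{i=1}^n\phi_{n,i}(v_i)\Big)\Big|\to0. \tag{18}$$

*Proof.* We write $\Psi(v)$ for the argument of $\Phi_n$ in (18).

**(i) ⇒ (ii).** Condition (i) is the same for $F$ and $1-F$, so it suffices to prove Theorem 1(c) for $F$. Suppose it fails, and take $\nu,m,A,\epsilon,k$ as in (12) and (13).

Draw $\mathbf v^1,\dots,\mathbf v^k$ independently from $\nu$. Independently, assign each position uniformly to one of $S_1,\dots,S_k$, and let $\mathbf u$ agree with $\mathbf v^j$ on $S_j$. Given the $\mathbf v^j$, the law of $\mathbf u$ is $\mu_{\bar{\mathbf v}}$. By (9), (13) and (8), the event $F(\mathbf u)<F(m)-2\epsilon$ has exponentially small probability.

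On the other hand, fix the partition. The label $(\sigma_{S_j}(v_{S_j}))_{j\le k}$ is constant on some subset of $A$ of measure at least $\epsilon|\Sigma_n|^{-k}$. All $k$ samples lie in this subset with probability at least $(\epsilon|\Sigma_n|^{-k})^k=e^{-o(n)}$. In that case, changing $\mathbf v^1$ into $\mathbf u$ one part at a time gives

$$F(\mathbf u)\le F(m)-3\epsilon+k\epsilon_n .$$

For large $n$, the two estimates contradict each other.

**(ii) ⇒ (iii).** Put $\Omega(\delta)=\omega(\sqrt{2\delta})+\delta$, which is concave. Fix $\delta>0$. For as long as possible, choose pairs $(u^j,v^j)$ with

$$F(u^j)-F(v^j)>\Omega(\delta),\qquad|\langle u^j-v^j,u^l-v^l\rangle|\le\delta\quad\text{for }l<j.$$

No pair repeats, because (7) forces $\|u^j-v^j\|^2>\delta$. So the process stops.

We claim that it stops after $e^{o(n)}$ steps. Suppose instead that it produces at least $e^{cn}$ pairs for infinitely many $n$. Apply Lemma 1 over the alphabet $\mathcal V^2$ to the uniform law on the pairs, with $K=4/c$. We get a random pair $(\mathbf u,\mathbf v)$ whose atoms are at most $e^{-cn/2}$. Both of its marginals are $K|\mathcal V|$-subgaussian; call their means $m$ and $m'$. With an independent copy $(\mathbf u',\mathbf v')$,

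$$\|m-m'\|^2=\mathbf E\langle\mathbf u-\mathbf v,\mathbf u'-\mathbf v'\rangle\le\delta+2e^{-cn/2}\le2\delta$$

for large $n$. Theorem 1(c), for $1-F$ and for $F$, now gives

$$\Omega(\delta)<\mathbf EF(\mathbf u)-\mathbf EF(\mathbf v)\le F(m)-F(m')+o(1)\le\omega(\sqrt{2\delta})+o(1).$$

This contradiction proves the claim.

Since no further pair can be added,

$$\max_j|\langle u^j-v^j,u-v\rangle|\le\delta\quad\Longrightarrow\quad|F(u)-F(v)|\le\Omega(\delta). \tag{19}$$

Collect the pairs for $\delta=2,1,\frac12,\dots,2^{-t_n}$, where $t_n\to\infty$ so slowly that their total number is $e^{o(n)}$. Let the coordinates of $\Psi$ be the zero function and the separable statistics $\langle(\mathbf 1+u^j-v^j)/2,\,v\rangle$. Apply (19) with the smallest listed $\delta\ge2\|\Psi(u)-\Psi(v)\|_\infty$. Since $\Omega$ is subadditive,

$$|F(u)-F(v)|\le\Omega(4\|\Psi(u)-\Psi(v)\|_\infty)+\Omega(2^{-t_n}).$$

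Hence $\Phi_n(y)=\min_u\{F(u)+\Omega(4\|y-\Psi(u)\|_\infty)\}$ has modulus $\Omega(4\,\cdot)$ and satisfies (18).

**(iii) ⇒ (i).** Let $\Psi_S(v)=\frac1n\sum_{i\in S}\phi_{n,i}(v_i)$, and put

$$\kappa_n=\frac{\log(8\ell_n)}n,\qquad K_n=\kappa_n^{-1/2},\qquad\delta_n^2=4|\mathcal V|\kappa_n^{1/2}.$$

Take a maximal set of patterns whose images under $\Psi_S$ are pairwise more than $\delta_n$ apart in sup norm. Let $N$ be its size, and apply Lemma 1 with parameter $K_n$ to its uniform law.

By (9), two independent samples have images within $\delta_n$ with probability at least

$$1-4\ell_ne^{-n\delta_n^2/(4K_n|\mathcal V|)}=\tfrac12 .$$

On that event the samples coincide. So some atom is at least $\frac12$, and $N\le2e^{2n/K_n}=e^{o(n)}$, uniformly in $S$.

Let $\sigma_S$ name the member with the nearest image. Patterns that agree off $S$ and have the same label satisfy $\|\Psi(u)-\Psi(v)\|_\infty\le2\delta_n$. Now (18) gives (i). ∎

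**Remark 3** (On Theorem 2). Criterion (2), after normalization, is the case $\ell_n=1$ of (18). More generally, every symmetric stable criterion is weakly decomposable, with the type of $v_S$ as its label. For such a criterion, an i.i.d. source and $d_i=d$, one common channel $q$ suffices in (17). Indeed, averaging the $q_i$ does not increase the rate, and it changes $\mathbf EF$ by $o(1)$ because the type concentrates. In particular, (17) recovers the formula of [7].

For the rest of the paper, $\mathcal V=\{0,1\}$. We identify profiles with points of $[0,1]^n$, write $|\cdot|$ for the Euclidean norm, and extend functions on $\{0,1\}^n$ multilinearly. The *gradient complexity* of $G$ [13] is

$$w(G)=\mathbf E\max_{v\in\{0,1\}^n}\mathbf g\cdot\nabla G(v),$$

where $\mathbf g$ is a standard Gaussian vector. The next corollary shows that this standard sufficient condition is also necessary for Theorem 2(ii), up to uniform approximation.

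**Corollary 2** (Necessity of low gradient complexity). *For $\mathcal V=\{0,1\}$, the conditions of Theorem 2 hold if and only if there are functions $G_n$ with $\max|F_n-G_n/n|\to0$ and $w(G_n)=o(n)$.*

*Proof.* Suppose such $G_n$ exist. Integrating along a segment gives $G(v)-G(m)=\xi\cdot(v-m)$ for some $\xi\in\operatorname{conv}\nabla G(\{0,1\}^n)$. We use Talagrand's comparison theorem [26]: if $\mathbf Ee^{a\cdot Y}\le e^{s^2|a|^2/2}$ for all $a$, then for every finite set $\Xi$,

$$\mathbf E\max_{\xi\in\Xi}\xi\cdot Y\le Cs\,\mathbf E\max_{\xi\in\Xi}\xi\cdot\mathbf g,$$

with $C$ universal. Applied to $Y=\pm(\mathbf v-m)$, it gives $|\mathbf E_\nu G-G(m)|\le C\sqrt K\,w(G)$ for $K$-subgaussian $\nu$. So Theorem 1(c) holds for $F$ and $1-F$.

Conversely, assume (iii) and fix $\eta>0$. There is $\Lambda$ such that $|F(u)-F(v)|\le\eta+\Lambda\|\Psi(u)-\Psi(v)\|_\infty$ for all large $n$. Let $\{u^a\}$ be the maximal set from the last proof, with $S=\{1,\dots,n\}$. Then $F(v)$ is within $\eta+2\Lambda\delta_n$ of

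$$\min_a\big\{F(u^a)+\Lambda\|\Psi(v)-\Psi(u^a)\|_\infty\big\}=\frac1n\min_a\max_bA_{ab}(v).$$

Here the $A_{ab}$ are $N'=e^{o(n)}$ affine functions with slopes in $[-\Lambda,\Lambda]^n$. With $\lambda=\sqrt{(\log N')/n}$, define on $\{0,1\}^n$

$$G(v)=-\frac1\lambda\log\sum_a\Big(\sum_be^{\lambda A_{ab}(v)}\Big)^{-1}.$$

This differs from $\min_a\max_bA_{ab}$ by at most $(\log N')/\lambda=o(n)$.

The right-hand side is a smooth function on $\mathbb R^n$. Its gradient is a convex combination of the slopes, and its second derivatives are $O(\lambda\Lambda^2)$. So each discrete gradient of $G$ is coordinatewise within $O(\lambda\Lambda^2)$ of that convex hull, and

$$w(G)\le\Lambda\sqrt{2n\log N'}+O(\lambda\Lambda^2n)=o(n).$$

Finally, let $\eta\to0$ slowly. ∎

### D. Polynomial criteria

A natural extension of (2) allows interactions among at most $r$ letters. Let $f$ be an increasing homeomorphism of $[0,1]$, and let

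$$F_n=f^{-1}(G_n/n),\qquad G_n:\{0,1\}^n\to[0,n],\qquad\deg G_n\le r,\qquad|\partial_iG_n|\le\Lambda, \tag{20}$$

with $r,\Lambda$ fixed. Such criteria are stable. Put

$$\tau_n=\frac1n\max_{v\in\{0,1\}^n}\sum_{i\ne j}\big(\partial_i\partial_jG_n(v)\big)^2 .$$

**Theorem 3** (Polynomial criteria). *For a criterion of the form (20), the following are equivalent: (a) $F$ is weakly decomposable; (b) $F$ is single-letterizable; (c) Definition 4 holds with $\mathcal L$ restricted to be empty; (d) $\tau_n\to0$.*

Below, $C$ and implicit constants depend only on $r$ and $\Lambda$. We use two consequences of Lagrange interpolation along lines. Let a polynomial map of degree at most $r$, with values in a normed space, be bounded by $b$ on a cube. Then it is bounded by $Ca^rb$ on the concentric cube $a\ge1$ times as large. If the cube is $[0,1]^n$, the map is also $Cb$-Lipschitz there in the sup norm.

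Applying this to $\partial_iG$ gives $\sum_j|\partial_i\partial_jG|\le C$. Consequently, on $[0,1]^n$,

$$\|\nabla^2G\|_{\rm op}\le C,\qquad\|\nabla^2G\|_{\rm Fr}\le C\sqrt n,\qquad\|\nabla^2G(y)-\nabla^2G(y')\|_{\rm Fr}\le C\sqrt n\,\|y-y'\|_\infty, \tag{21}$$

where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. Necessity rests on the following lemma.

**Lemma 4** (Gain from dependent errors). *Let $G$ be as in (20), and let $\tau>0$. There is $\gamma=\gamma(\tau,r,\Lambda)>0$ such that the following holds for large $n$. Suppose that $m\in[\frac13,\frac23]^n$, that $m_i(1-m_i)=\sigma^2$ for all $i$, and that $\|\nabla^2G(m)\|_{\rm Fr}^2\ge\tau n$. Then there is a level $t$ with $\mu_m[G\le t]>0$ such that every profile $p$ with $G(p)\le t+\gamma n$ satisfies*

$$\mathrm{KL}(\mu_p\|\mu_m)\ge-\log\mu_m[G\le t]+\gamma n .$$

*Proof.* Let $g=\nabla G(m)$, let $\lambda\in(0,1)$ be small, and let $Z=\mathbf E_{\mu_m}e^{-\lambda G}$. By (21) and Pinsker's inequality,

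$$G(p)\ge G(m)+g\cdot(p-m)-C\,\mathrm{KL}(\mu_p\|\mu_m).$$

The Gibbs variational principle then gives, for every $p$,

$$\begin{aligned}-\lambda G(p)-\mathrm{KL}(\mu_p\|\mu_m)&\le-\lambda G(m)+(1-C\lambda)\log\mathbf E_{\mu_m}e^{-\lambda g\cdot(\mathbf v-m)/(1-C\lambda)}\\&=-\lambda G(m)+\tfrac12\lambda^2\sigma^2|g|^2+O(\lambda^3n).\end{aligned} \tag{22}$$

We construct a dependent law $\nu$ that does better. Averaging over random subsets gives a set $S$ with

$$\sum_{i\notin S,\,j\in S}(\partial_i\partial_jG(m))^2\ge\tau n/4 .$$

Draw the letters $j\in S$ independently with means $y_j=m_j-\lambda\sigma^2g_j$. Given these, draw the letters $i\notin S$ independently with means $m_i-\lambda\sigma^2\xi_i$, where $\xi_i=\partial_iG(\mathbf v_S,m_{S^c})$. Put $\Gamma=\sum_{j\in S}g_j^2+\sum_{i\notin S}\mathbf E\xi_i^2$.

Average first over the letters outside $S$, then over those in $S$. Taylor's formula and (21) give

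$$\mathbf E_\nu G=G(m)-\lambda\sigma^2\Gamma+O(\lambda^2n).$$

The chain rule gives $\mathrm{KL}(\nu\|\mu_m)=\frac12\lambda^2\sigma^2\Gamma+O(\lambda^3n)$. Hence

$$\log Z\ge-\lambda G(m)+\tfrac12\lambda^2\sigma^2\Gamma-O(\lambda^3n). \tag{23}$$

Let $y=(y_S,m_{S^c})$, so that $\|y-m\|_\infty=O(\lambda)$. The terms of degree zero and one in the orthogonal expansion of $\xi_i$ give

$$\mathbf E\xi_i^2\ge(\partial_iG(y))^2+\sum_{j\in S}y_j(1-y_j)(\partial_i\partial_jG(y))^2 .$$

By (21), $\Gamma\ge|g|^2+\sigma^2\tau n/4-O(\lambda n)$. Comparing (22) with (23), we can fix $\lambda$ and $\kappa>0$ such that

$$\mathrm{KL}(\mu_p\|\mu_m)\ge\kappa n-\lambda G(p)-\log Z\quad\text{for all }p.$$

Finally, splitting $Z$ according to $\lceil G\rceil$ gives an integer $t\in[0,n]$ with

$$\log\mu_m[G\le t]\ge\log Z+\lambda(t-1)-\log(n+1).$$

The last two displays prove the lemma with $\gamma=\kappa/3$. ∎

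*Proof of Theorem 3.* By (8), $F(m)=f^{-1}(G(m)/n)+o(1)$ uniformly in $m$. All four conditions are therefore independent of $f$, and we take $F=G/n$. Theorem 2 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

**(c) ⇒ (d).** Suppose $\tau_n$ is bounded away from zero along a subsequence. By interpolation, the maximum of $\|\nabla^2G\|_{\rm Fr}^2$ on $[\frac13,\frac23]^n$ is at least $\tau n$, for a fixed $\tau>0$. This function is convex in each coordinate, so the maximum is attained at some $m\in\{\frac13,\frac23\}^n$.

Let $\mathbf x_i=\mathbf z_i$ be uniform on $\mathbb Z_3$. Put $d_i(x,\hat x)=1\{\hat x\ne x\}$ if $m_i=\frac23$, and $d_i(x,\hat x)=1\{\hat x=x+1\}$ otherwise. A uniformly random codeword produces a pattern of law $\mu_m$, whatever the source word. With $t,\gamma$ from Lemma 4, some code of size $\lceil1/\mu_m[G\le t]\rceil$ therefore achieves $G\le t$ with probability at least $1-e^{-1}$.

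By data processing, a memoryless test channel with mean pattern $p$ has rate at least $\frac1n\mathrm{KL}(\mu_p\|\mu_m)$. Lemma 4 gives

$$\mathcal S_n^{\gamma}(t/n)\ge\widehat{\mathcal I}_n(t/n,\tfrac12)+\gamma-o(1).$$

So (5) fails with slack $\gamma/2$.

**(d) ⇒ (a).** By Theorems 1 and 2, it suffices to show that $|\mathbf E_\nu G-G(m)|=o(n)$, uniformly over $K$-subgaussian laws $\nu$ with mean $m$. We have

$$G(\mathbf v)-G(m)=\int_0^1\nabla G(\mathbf y)\cdot(\mathbf v-m)\,ds,\qquad\mathbf y=m+s(\mathbf v-m).$$

Fix $s$ and $\delta\in(0,1)$. Let $S$ contain each position independently with probability $\delta$, and put $U=(S,\mathbf v_S)$. Then $I(U;\mathbf v)\le\delta n$. Define a function of $U$ by

$$\hat{\mathbf y}_j=m_j+s\delta^{-1}1\{j\in S\}(\mathbf v_j-m_j).$$

Given $\mathbf v$, its coordinates are independent, with means $\mathbf y_j$ and variances at most $1/\delta$. By multilinearity, $\nabla G(\hat{\mathbf y})$ has conditional mean $\nabla G(\mathbf y)$. The Efron–Stein inequality and interpolation give

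$$\mathbf E|\nabla G(\hat{\mathbf y})-\nabla G(\mathbf y)|^2\le\delta^{-1}\mathbf E\|\nabla^2G(\hat{\mathbf y})\|_{\rm Fr}^2\le C\delta^{-2r-1}\tau_nn .$$

Truncate $\nabla G(\hat{\mathbf y})$ coordinatewise to $[-\Lambda,\Lambda]$, and call the result $\xi(U)$. This does not increase the error. By (10),

$$|\mathbf E\,\xi(U)\cdot(\mathbf v-m)|\le\Lambda\sqrt n\,\big(\mathbf E|\mathbf E[\mathbf v|U]-m|^2\big)^{1/2}\le\Lambda n\sqrt{K\delta}.$$

Therefore

$$\tfrac1n|\mathbf E_\nu G-G(m)|\le\Lambda\sqrt{K\delta}+C\delta^{-r-1/2}\sqrt{\tau_n}.$$

Let $n\to\infty$, and then $\delta\to0$. ∎

## V. Examples

In this section the $\mathbf x_i$ are independent fair bits, observed through a binary symmetric channel with crossover probability $\beta\in[0,\frac12)$. The per-letter distortion is Hamming. The least mutual information of a test channel with error probability at most $\delta\in[\beta,\frac12]$ is (see [7])

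$$R_\beta(\delta)=\log2-h_b\Big(\frac{\delta-\beta}{1-2\beta}\Big),$$

where $h_b$ is the binary entropy function.

**Example 1** (Pooling over frames). Split the block into $b_n$ frames whose lengths differ by at most one, with $b_n\to\infty$ and $b_n=o(n)$. Let $\alpha_j$ be the fraction of letters in frame $j$, and let $e_j(v)$ be its error rate. For an increasing homeomorphism $f$ of $[0,1]$, put

$$F(v)=f^{-1}\Big(\sum_j\alpha_jf(e_j(v))\Big).$$

**Theorem 4** (Closed-form solution). *For this criterion and $D\in[\beta,\frac12]$,*

$$\mathcal I_F(D)=\widehat{\mathcal I}_F(D)=\operatorname{conv}(R_\beta\circ f^{-1})\big(f(D)\big), \tag{24}$$

*where $\operatorname{conv}$ denotes the lower convex envelope on $[f(\beta),f(\frac12)]$.*

*Proof.* Uniform continuity of $f$ and $f^{-1}$ gives (A3). The error counts of $v_S$ in the frames form a label with at most $(1+n/b_n)^{b_n}=e^{o(n)}$ values. So $F$ is weakly decomposable, and (17) applies.

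Let $\delta_j\ge\beta$ be the mean error probability in frame $j$. The frame lengths diverge, so

$$\mathbf EF=f^{-1}\Big(\sum_j\alpha_jf(\delta_j)\Big)+o(1),$$

uniformly over memoryless test channels. We may assume $\delta_j\le\frac12$. By convexity of $R_\beta$, the least rate for given $\delta_j$ is $\sum_j\alpha_jR_\beta(\delta_j)$. Since $\max_j\alpha_j\to0$, minimizing over the $\delta_j$ gives the envelope, which is continuous and nonincreasing. ∎

*Special case.* For the identity map $f$, (24) is the classical value $R_\beta(D)$.

**Example 2** (Adjacent errors). Place the letters on a $\Delta_n$-regular graph with edge set $E$. Let $F$ be the fraction of edges whose two endpoints are both wrong. Then

$$G=\frac2{\Delta_n}\sum_{\{i,j\}\in E}v_iv_j,\qquad\tau_n=\frac4{\Delta_n}.$$

By Theorem 3, $F$ is single-letterizable if and only if $\Delta_n\to\infty$, whatever the structure of the graphs.

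For bounded degree, the failure already occurs for the present i.i.d. source, at every $\beta<\frac12$. Given $\mathbf e=\mathbf z^n\oplus\hat{\mathbf x}^n$, the variable $G(\mathbf v)$ concentrates around $\tilde G(\mathbf e)=G(\beta\mathbf 1+(1-2\beta)\mathbf e)$. This polynomial has $\|\nabla^2\tilde G\|_{\rm Fr}^2=4(1-2\beta)^4n/\Delta_n$.

Apply Lemma 4 to $\tilde G$ with $m_i=\frac12$. Some code of size $\lceil1/\mu_m[\tilde G\le t]\rceil$ achieves $G(\mathbf v)\le t+\gamma n/2$ with probability above $\frac12$. Every memoryless test channel with $\mathbf EG\le t+\gamma n$ has a rate larger by at least $\gamma-o(1)$.

*Special case.* Degree one and $\beta=0$ give the paired criterion of Section I.

**Example 3** (Forbidden error patterns). Fix $0<\rho<\frac16$. Let $\mathcal C_n\subseteq\{0,1\}^n$ be exponentially large, with minimum normalized distance at least $3\rho$. Such sets exist by the Gilbert–Varshamov bound. Penalize closeness to any of these patterns:

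$$F(v)=\max_{u\in\mathcal C_n}[\rho-d_H(v,u)]^+ .$$

The balls of radius $\rho$ around $\mathcal C_n$ are $\rho$-separated. Fix $\eta>0$. For large $n$, McDiarmid's inequality prevents a product law from giving mass at least $\eta$ to each of two $\rho$-separated sets. So all balls except the heaviest have total mass at most $3\eta$. It follows that, uniformly in $m$,

$$F(m)=\max_{u\in\mathcal C_n}\big[\rho-\mathbf E_{\mu_m}d_H(\mathbf v,u)\big]^++o(1).$$

The main term is convex in $m$. Hence (6) is impossible for large $n$, and $F$ is single-letterizable by Theorem 1.

The same formula gives $F(\bar v)=o(1)$ for the average of any $k\ge2$ distinct members of $\mathcal C_n$, whereas $F=\rho$ on $\mathcal C_n$. Thus $\mathcal C_n$ is a $(k,\rho/2)$-fooling set for $1-F$. By Corollary 2, $nF$ is not within $o(n)$ of any sequence of functions with gradient complexity $o(n)$. The class in Theorem 1 is therefore strictly larger than the class in Theorem 2.
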